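# Non-blocking Search Trees of Near-Optimal Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-blocking chromatic tree of Brown, Ellen and Ruppert has height $O(c+\log n)$ when it holds $n$ keys and $c$ insertions and deletions are in progress. For every fixed $\varepsilon\in(0,1]$, we give a deterministic, linearizable, non-blocking binary search tree, built from single-word CAS, whose height in every configuration is at most
$$\lceil\log_2 n+\varepsilon\rceil+O(\min\{c,\log^* n\}).$$
As in the chromatic tree, each atomic update replaces a constant number of adjacent nodes, and the amortized number of updates per operation is constant. Lookups are ordinary read-only searches and are wait-free. Insertions and deletions take $O(\log n+\dot c)$ amortized steps, where $\dot c$ is the maximum contention in the execution. If an update may replace $O(\log^4 n)$ nodes in the worst case, with a constant amortized number, the height is always at most $\lceil\log_2 n+\varepsilon\rceil$.

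## 1 Introduction

The height of a binary search tree (BST) determines the cost of searching it. A sequential BST can be kept within one level of the minimum height with a constant amortized amount of rebalancing [13]. The guarantees known for non-blocking BSTs with fine-grained synchronization are much weaker.

Brown, Ellen and Ruppert [7] introduced a template for non-blocking trees, in which an *update* atomically replaces a connected piece of the tree. They used it to implement a chromatic tree in which each *operation* on the dictionary is carried out by updates of constant size. They proved that its height is $O(c+\log n)$, where $c$ is the number of unfinished insertions and deletions. Their argument gives roughly $4\log n+3c$. (Logarithms are binary.) The linear dependence on $c$ is real: if $c$ processes insert increasing keys and each stalls before rebalancing, the tree acquires a path of length $\Omega(c)$.

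Rebalancing before an insertion, rather than after it, removes this example. To approach height $\log n$, however, a second obstacle must be overcome. A rotation in an almost perfect tree pushes some subtree down. Thus, a restructuring made of small updates temporarily increases the height, and stalled processes can leave unfinished restructurings all along a path. Allowing only one restructuring at a time would prevent this, but would make all rebalancing contend at one location.

We group the levels of the tree into $O(\log^* n)$ classes, and allow each path to meet only one unfinished restructuring per class. Enforcing this rule is expensive in the higher classes. However, restructurings there are so rare that the amortized cost is constant.

### Our Contributions

Fix $\varepsilon\in(0,1]$. Hidden constants may depend on $\varepsilon$. Formal statements appear in Section 5.5.

- We give a non-blocking BST with constant-size updates whose height is always at most $\lceil\log n+\varepsilon\rceil+O(\min\{c,\log^* n\})$. In particular, its height is $\log n+O(\log^* n)$, however many processes stall or crash.
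- Lookups are wait-free. A lookup that begins when there are $n$ keys follows at most $\log n+O(\log^* n)$ pointers, however the tree changes in the meantime.
- The amortized number of updates per operation is constant, and the number that touch nodes of height at least $h$ decreases faster than any inverse power of $h$. The amortized step complexity of insertions and deletions is $O(\log n+\dot c)$, which matches Ko's bound for chromatic trees [17].
- A simpler variant always has height at most $\lceil\log n+\varepsilon\rceil$, which is within one of the minimum. Its updates have size $O(\log^4 n)$ in the worst case and constant amortized size.

These results are theoretical: the constants are large, and we report no experiments. Insertions and deletions are non-blocking, but not wait-free. Successor and predecessor queries are also non-blocking, but are not covered by our step bounds.

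## 2 Related Work

Ellen, Fatourou, Ruppert and van Breugel [11] gave a non-blocking unbalanced BST in which nodes are flagged and marked before they are changed. Brown, Ellen and Ruppert generalized this mechanism [6] and applied it to the chromatic trees of Boyar, Fagerberg and Larsen [3], obtaining the bound that we improve [7]. Brown [5] proved a height bound of $O(c+\log_a n)$ for non-blocking relaxed $(a,b)$-trees, and sketched a bound of $O(c+\log n)$ for relaxed AVL trees. Ko [17] added the backtracking technique of Ellen, Fatourou, Helga and Ruppert [10] to the chromatic tree, and proved an amortized bound of $O(\log n+\dot c)$ steps. Both Ko's tree and the recent augmented tree of Wrench et al. [21] retain the height bound of [7].

There are other ways to obtain balance without locks. The wait-free red-black tree of Natarajan, Savoie and Mittal [19], which builds on work of Tsay and Li [20], has each modifying operation copy a path from the root. Kokorin et al. [18] use a queue at every node and rebuild subtrees. Braginsky and Petrank [4] freeze and copy the nodes of a B+tree. One can also put an operation and all of its rebalancing into a single large update. Thus, height $O(\log n)$ alone is not the difficulty. We know of no earlier non-blocking BST with constant-size updates and height $(1+o(1))\log n$.

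Sequential trees of very small height were studied by Andersson et al. [1] and by Andersson and Lai [2]. Fagerberg [12, 13] showed that height $\lceil\log(n+1)+1/f(n)\rceil$ can be maintained with $O(f(n))$ amortized work, and that this trade-off is optimal. The closest result for interleaved local updates is the relaxed $k$-tree of Fagerberg, Jensen and Larsen [14]. Its height is at most $(1+\varepsilon)\log n+1$, but only when it is in balance.

Several of our ingredients are known. Making room in a parent before changing a child is the top-down strategy of Guibas and Sedgewick [15]. Multiway nodes are represented by perfectly balanced binary trees in [1], and are kept dense by sharing among siblings in [5, 8]. Our count of transformations follows Huddleston and Mehlhorn [16]. Our synchronization and our reasoning about searches adapt [6, 7, 11], and our search stack comes from [10, 17]. That rotations connect any two BSTs on the same keys is classical [9], but we need a version that controls depth. The main new ingredient is the scheme of classes and walks in Section 5. Our proofs do not depend on any of these papers.

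## 3 The Try Primitive

We assume finitely many asynchronous processes, which may crash, and which communicate by reads, writes and single-word CAS. The algorithm does not know the number of processes. As in [7], we assume garbage collection.

We consider leaf-oriented BSTs, in which dictionary keys are stored in leaves and internal nodes hold routing keys. A permanent node *entry* points to the root. Each node has immutable data and a mutable *info* field, initially Nil. Internal nodes also have mutable child pointers.

An update has the same form as in [7]. It removes a connected set of nodes, called its *patch*, by changing the pointer from a node $p$ to the top node $t$ of the patch. The new pointer leads to a connected set of fresh nodes. The subtrees that hung from the patch now hang from the fresh nodes.

An update is specified by a deterministic *rule*. A rule first *takes* $t$, and may then take any child of a node it has taken. It can see the immutable data of the nodes it has taken and of their children. Finally, it builds a replacement for the nodes it has taken. The *cost* of a rule is the number of steps it needs when run alone.

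An SCX in [7] can abort after it has frozen some nodes. We instead use the following primitive, in which a request cannot abort once it is installed. This makes failed attempts easy to account for.

```
Try(p, t, rule)                    ▷ p is, or has been, in the tree
  x := p.info
  if x = ⟨frozen, r⟩, or x = ⟨claimed, r⟩ and not r.done, then
      Help(r); return False
  if t is not a child of p then return False
  r := new request holding p, t, rule, done = False,
       and the field fld of p that pointed to t
  if not CAS(p.info, x, ⟨claimed, r⟩) then return False      ▷ install
  Help(r); return True

Help(r)
  if r.done then return
  run r.rule on r.t, calling Freeze(v, r) on each node v that it
      takes before reading v's child pointers
  CAS(r.fld, r.t, top of the replacement)                    ▷ commit
  r.done := True

Freeze(v, r)
  loop
    x := v.info
    if x = ⟨frozen, ·⟩ then return
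    if x = ⟨claimed, r'⟩ and not r'.done then Help(r')
    else CAS(v.info, x, ⟨frozen, r⟩)
```

Let $\dot c$ be the maximum number of operations that are simultaneously in progress during the execution. Appendix A proves the following properties.

**T1.** From the installation of a request until its commit, $p$ is in the tree and has child $t$. The request commits at most once, and does so before it is marked done. The commit has the effect of running the rule atomically. Commits are the only changes to the tree, and removed nodes never return.

**T2.** Suppose $v$ is in the tree at time $\tau$, and a process later reads $w$ from a child pointer of $v$. Then, at some time between $\tau$ and this read, $v$ was in the tree with child $w$.

**T3.** A process can test in $O(1)$ steps whether a node has been removed.

**T4.** The total number of steps taken inside Try is $O(1)$ per call, plus $O(\dot c)$ times the total cost of the rules of installed requests.

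## 4 Layered Trees

We first describe a sequential structure whose transformations need not have constant size. For $i\ge1$, let $b_i=2^{d_i}$ be the least power of two that is at least $32i^2/\varepsilon$. Let $D_i=d_1+\dots+d_i$, with $D_0=0$.

In a *layered tree*, each leaf is a *block* of level 0, and the internal nodes are partitioned into connected blocks of levels $1,\dots,\ell$. The blocks directly below a block of level $i$ are its *children*. They have level $i-1$, and their number is the block's *degree*. A block of degree $q$ has height $\lceil\log q\rceil$, when the tops of its children are regarded as its leaves. There is one block of level $\ell$, the *root block*. Degrees obey the following limits.

- A non-root block of level $i\ge1$ has degree in $[b_i-8,\ b_i]$.
- The root block has degree in $[b_{\ell-1}/4,\ b_\ell(b_\ell-4)/2]$. There is no lower limit when $\ell=1$.

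A block is *critical* if its degree equals one of its limits. A dictionary with at most one key is represented by a single leaf, possibly a dummy, which we also treat as a root block of level 1.

There are four transformations. In the last three, $i\ge2$ and $b=b_{i-1}$.

**Leaf step (level 1).** Rebuild a non-critical block of level 1, together with its leaves, so as to insert a key, delete a key or change a value. Each new routing key is the least key in its right subtree.

**Redistribution (level $i$).** Let $P$ be a non-critical block of level $i$ with a critical child $X$. Deterministically choose $g=b/4$ consecutive children of $P$, including $X$, and let $a$ be their average degree. Let $g'=g+1$ if $a>b-2$, let $g'=g-1$ if $a<b-6$, and let $g'=g$ otherwise. Divide the children of these $g$ blocks as evenly as possible among $g'$ new blocks, and rebuild $P$.

**Growth (level $i$).** Split a root block of level $i-1$ that is at its upper limit into $b/2$ new blocks of degree $b-4$, under a new root block.

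**Shrinking (level $i$).** Merge a root block of level $i$ that is at its lower limit with all of its children, forming a new root block of level $i-1$.

The block rebuilt by a leaf step keeps its identity, as does $P$ in a redistribution. The last three transformations are called *rebalancings*. Each destroys the critical block that caused it, which we call its *target*. Each replaces a connected subgraph $S$ by a subgraph $T$ with the same sequence of routing keys and the same subtrees hanging from it. There are at most $b_i^2$ such subtrees. Note that a critical block keeps its degree until it is destroyed.

The *nominal height* $\nu(v)$ of a leaf is 0. For a node $v$ in a block of level $i\geq1$, it is $D_{i-1}$ plus the height of $v$ within the block. It decreases strictly along every edge, and it equals $D_i$ at the top of a non-root block of level $i$. Appendix B proves the following properties.

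**L1.** With $n\ge1$ keys, $\nu(\mathit{root})\le\lceil\log n+\varepsilon\rceil$.

**L2.** Transformations preserve the definition of a layered tree. In a rebalancing, the nominal heights of the tops of $S$ and $T$ differ by at most one, and are equal unless $S$ contains the root.

**L3.** In any sequence of transformations that starts from the empty tree and includes at most $m$ leaf steps, at most $m2^{-i}$ blocks of level $i$ ever become critical.

**L4.** If $q$ subtrees hang from $S$, then $S$ can be turned into $T$ by at most $q^2$ rotations. Throughout, each of these subtrees is at most two levels deeper than the greater of its depths in $S$ and $T$.

## 5 Application: Non-blocking Layered Trees

Let $s_0=1$ and $s_{a+1}=2^{s_a}$. Let $1=L_0<L_1<\cdots$ enumerate the set
$$\{s_a^2+r : a\ge0,\ 0\le r\le4\},$$
and let $L_j=1$ for $j<0$. The *class* of level $i$ is the least $j\geq0$ with $i\le L_j$. It is $O(\log^* i)$. Blocks and transformations have the class of their level. For all large $j$, we have $L_{j+5}\le4^{\sqrt{L_j}}+4$. Hence, for every constant $A$,
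$$\sum_{j\ge0}L_{j+3}^{A}\,2^{-L_{j-2}}<\infty.\tag{1}$$

### 5.1 The rebalancing algorithm

A leaf step has constant size, so we perform it as one update. We perform a rebalancing as a *walk*, which is a sequence of updates, called *moves*, that each replace at most two nodes. The state of a walk is stored in the tree, so any process can make its next move. A walk has the class of its rebalancing.

Each node has an immutable label, which gives its class and says whether it is *settled*, *loose* or a *trail* node. The class of *entry* is $\infty$. A settled node has the class of its block. Its label records its level and which of its children are in the same block. If it is the top of a block, the label also records the block's degree and whether it is the root block. Trail and loose nodes belong to a walk, and have the class of that walk. When no walk is in progress, all nodes are settled.

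Some nodes are labelled as *gates*. A settled node is a gate if it is the root, or the top of a block whose level is some $L_j$. Such a gate is *idle*. The trail nodes of a walk form a downward path. The first is a gate, which is *busy*, and the last is the *head*. Every trail node other than the head records which child continues the trail. No other nodes are gates. The *region* of a gate consists of the gate and all nodes reachable from it without entering another gate.

There are five kinds of moves.

- **Start** replaces an idle gate by a trail consisting of one node.
- **Down** replaces the head and one of its children, which becomes the head. If this child is a gate, it must be idle, and its replacement is not a gate.
- **Up** replaces the head and its parent, which becomes the head. The old head becomes loose or settled.
- **Rotate** performs a rotation on the head and a loose child. The upper new node is the head, and the lower one is loose.
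- **Finish** replaces a trail consisting of one node by an idle gate.

If the rule for a Down move takes the head and sees that the child is a busy gate, it just replaces the head by a copy. We call this update a *stall*.

Consider a rebalancing of class $j$ whose target is on the search path for a key $k$. Its walk starts at the lowest gate that is at or above the top of $S$. It then has three phases.

1. The head descends along the search path for $k$ to the top of $S$, and traverses the top block of $S$. This determines which child blocks belong to $S$, and it traverses those too. Up moves make nodes loose. The phase ends with the head at the top of $S$ and all other nodes of $S$ loose.
2. The head performs the rotations of L4, travelling within the subgraph to the site of each one. It then returns to the top of the subgraph, which now has the shape of $T$.
3. The head traverses $T$ in depth-first order. Each Up move gives the node it leaves its settled label in $T$. The head then retraces its path to the gate, restoring the original labels of the nodes above $T$, and finishes.

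The head's label points to an immutable linked list, the *log*, which has one cell of constant size per move. The first cell includes $k$ and the type and level of the rebalancing. Each cell records the keys and labels of the nodes replaced by its move. Thus, the log determines the next move.

We write $\mathrm{poly}(x)$ for $O(x^A)$, where $A$ is some constant. The descent has length at most $2D_{L_j}$, and $S$ has at most $b_{L_j}^2$ nodes. By L4, a walk of class $j$ therefore has $\mathrm{poly}(L_j)$ moves, each of which can be computed from the log in $\mathrm{poly}(L_j)$ steps.

A walk has exclusive use of its gate's region. Updates in other regions, including those below it, can proceed.

### 5.2 Implementation

Get$(k)$ performs an ordinary BST search and inspects the leaf that it reaches. Insert and Delete return the value previously associated with $k$, or $\bot$. They keep a private stack of nodes on the search path for $k$, which initially contains only *entry*. They repeat the following round until they return.

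```
Round
  for j := 0, 1, 2, ...
    (u, v) := Locate(j)
    if j = 0, this is a Delete, and the leaf on the stack does not hold k
        then return ⊥ from the operation
    if v is not a gate of class j then
        if u = entry then end the round
    else if v is busy then
        Assist(j); end the round
    else if j = 0 and v's block is not critical then
        if Try(u, v, leaf step) then
            return from the operation, using the leaf on the stack
        end the round
    else if Choose(j, v) finds a rebalancing Z then
        Try(u, v, Start move for Z); Assist(class of Z); end the round
    else if v's block is not critical then end the round

Locate(j)
  pop while the top node has class at most j or has been removed
  search for k from the top node down to a leaf, pushing each node reached
  return (u, v), where v is the highest node on the stack that has
      class at most j, and u is the node just above it on the path

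Assist(j)
  loop
    (u, v) := Locate(j)
    if v is not a busy gate of class j then return
    Advance(u, v)

Advance(u, v)
  follow the trail from v to a head h, and compute h's next move
  if it is a Down move then
    while the child w of h that it would enter is a busy gate
      if h has been removed then return
      Advance(h, w)
  t := the highest node that the move replaces
  p := the node before t on the path u, v, ..., h just followed
  Try(p, t, the move)
```

Choose$(j,v)$ examines the settled tops of blocks on the stack, from $v$ downwards. If they show a non-critical block of class $j\ge1$ with a critical child, it returns the corresponding redistribution. Otherwise, if $v$ is the top of a critical root block, it returns the corresponding growth or shrinking. Otherwise, it finds nothing.

### 5.3 Successor queries

The *range* of a node is the interval of keys whose search paths contain it. It never changes (Lemma 6), so each leaf can store its range.

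Successor$(k)$ searches for $k$ and reaches a leaf $x$ with range $[lo,hi)$. If $x$ holds a key greater than $k$, this key is the answer. Otherwise, if $hi=\infty$, the answer is $\bot$. In the remaining case, the query searches for $hi$, reaches a leaf $y$, and then tests whether $x$ has been removed. If so, it starts again. If not, it returns the key of $y$. Predecessor is symmetric, with its second search going left on a routing key equal to $lo$.

### 5.4 Allowing larger updates

In the *atomic variant*, we take $L_j=j+1$ for $j\ge0$, so (1) still holds. We replace each Start move by one update that performs the entire rebalancing. There are then no walks, and all nodes are always settled.

### 5.5 Correctness and Progress

Executions start from the empty dictionary. In a configuration, $n$ is the number of keys (or 1 if there are none), and $c$ is the number of Inserts and Deletes in progress. We write $n(op)$ for the maximum of $n$ during an operation $op$, and $m$ for the number of Inserts and Deletes invoked. Inside asymptotic notation, logarithms are taken to be at least 1.

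**Theorem 1.** *For each fixed $\varepsilon\in(0,1]$, the algorithm of Sections 5.1–5.3 is a linearizable, non-blocking ordered dictionary with the following properties.*

1. *In every configuration, the height is at most $\lceil\log n+\varepsilon\rceil+\min\{3c,\ O(\log^* n)\}$.*
2. *A Get follows at most $\log n+O(\log^* n)$ pointers, where $n$ is measured at its first step.*
3. *Every update removes and creates $O(1)$ nodes, and there are $O(m)$ updates.*
4. *For every constant $a$ and all $h\geq1$, only $O(m/h^a)$ updates replace or claim a tree node of height at least $h$.*
5. *The Gets, Inserts and Deletes take $O\big(\sum_{op}(\log n(op)+\dot c)\big)$ steps in total, where the sum is over these operations.*

**Theorem 2.** *For each fixed $\varepsilon\in(0,1]$, the atomic variant is linearizable and non-blocking, and its height is always at most $\lceil\log n+\varepsilon\rceil$. A Get follows at most this many pointers below the root, where $n$ is measured at its first step. Each update removes and creates $O(\log^4 n)$ nodes, and all updates together remove and create $O(m)$ nodes. Parts 4 and 5 of Theorem 1 also hold.*

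Both theorems are proved in Appendix C. We first show that the walks simulate a sequence of transformations on a layered tree. We then give each node a fixed rank that decreases along every pointer, which bounds both the height and the length of a search. Finally, we charge each unsuccessful attempt in class $j$ to a concurrent update of class at least $j-2$, and sum the charges using (1).

## 6 Conclusion

A non-blocking BST with constant-size updates can stay within an additive $O(\log^* n)$ of the minimum height, regardless of contention and crashes. This requires no asymptotic increase in the amortized number of updates or steps over the chromatic tree.

We have not proved that the $\log^* n$ term is necessary. Theorem 2 removes it by permitting rare larger updates. Whether it can be removed while keeping parts 3–5 of Theorem 1 remains open.

## A Proof for the Try Primitive

A request is *pending* if it is installed but has not committed. Its *events* are its installation, its successful freezing CAS steps, its commit, and the first write to its *done* field.

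**Lemma 1.** *Properties T1, T2 and T3 hold.*

*Proof.* We use induction on the steps of the execution. An *info* field never repeats a value, and never changes once it is frozen. A claim by $r$ remains in place until $r$ is done, which happens only after some helper has attempted its commit CAS.

Only the first commit CAS of a request can succeed, since afterwards the field does not contain $t$, and it only ever receives fresh nodes. Thus, a child pointer of a node changes only while the node is claimed by a request that is not done, and only on behalf of that request. In particular, the pointers of a frozen node never change.

Suppose Try installs $r$. Any earlier request at $p$ was done before Try saw that $t$ was a child of $p$, and $p.\mathit{info}$ did not change between that read and the installation. Hence $t$ remains a child of $p$ until the first commit CAS of $r$, which succeeds. Only frozen nodes are removed, so $p$ is in the tree throughout this period. The helpers of $r$ read only the pointers of frozen nodes when running the rule. They therefore all explore the same patch, and this patch is intact at the commit. This proves T1.

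A removed node keeps the pointers it had just before its removal. This proves T2.

Every node frozen for a pending request $r$ is joined to $r.t$ by a path of frozen nodes, so its nearest unfrozen ancestor is $r.p$. A node has at most one pending claim. Thus, no other request can remove a node frozen for $r$, and $r$ removes it when it commits. It follows that $v$ has been removed exactly when $v.\mathit{info}=\langle\text{frozen},r\rangle$ for some $r$ whose field $r.\mathit{fld}$ no longer contains $r.t$. This proves T3. ∎

**Lemma 2.** *Property T4 holds.*

*Proof.* Suppose Freeze finds a claim whose request is not done. At that moment, the requests of all enclosing calls to Help are pending, since each has yet to freeze the node claimed by the next. The nodes that they claim form a strictly descending chain in the tree. So, nested calls concern distinct requests.

When Help$(r)$ returns, $r$ is done. Hence each operation runs the rule of $r$ at most once, and calls Help$(r)$ from Freeze at most once. Every operation that does either is in progress when $r$ is first marked done, or at the end of the execution if this never happens. There are at most $\dot c$ such operations.

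It remains to count failed CAS steps in Freeze. Charge each one to the first change of the *info* field after the preceding read. This change is an installation or a freezing step, and it is charged at most once by each operation in progress. The number of such changes made for a request is at most one more than the size of its patch. ∎

## B Proofs for Layered Trees

**Lemma 3.** *Properties L1, L2 and L3 hold.*

*Proof.* **L1.** We have $\sum_i 8/b_i\le\varepsilon\pi^2/24<\varepsilon/2$. If the root block has degree $q\geq1$, then
$$n\ \ge\ q\prod_{i<\ell}(b_i-8)\ \ge\ q\,2^{D_{\ell-1}}(1-\varepsilon/2)\ \ge\ q\,2^{D_{\ell-1}-\varepsilon}.$$
Thus, $\nu(\mathit{root})=\lceil D_{\ell-1}+\log q\rceil\le\lceil\log n+\varepsilon\rceil$.

**L2.** A leaf step changes the degree of a non-critical block by at most one, and so does a redistribution at $P$. We show that every new block has degree at least two away from each of its limits. Recall that $b\ge32$.

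In a redistribution, the limits on $P$ ensure that it has at least $g=b/4$ children. If $a\in(b-2,b]$, the average degree falls by $a/(g+1)\in[2,4]$. If $a\in[b-8,b-6)$, it rises by $a/(g-1)\in[2,4]$. In all cases, the new average lies in $[b-6,b-2]$, and so does each new degree.

A growth creates non-root blocks of degree $b-4$ and a root block of degree $b/2$. The latter has lower limit $b/4$ and upper limit at least $b(b-4)/2$. A shrinking creates a root block with degree in $[b(b-8)/4,\ b^2/4]$. Its lower limit, if any, is at most $b/4$, and its upper limit is $b(b-4)/2$. The claim follows.

A redistribution can change the nominal height of the top of $P$ only if $P$ is the root block, and then by at most one. The nominal height of the root is $D_{i-2}+2d_{i-1}-1$ both before and after a growth. It is $D_{i-2}+2d_{i-1}-2$ both before and after a shrinking.

**L3.** Let $C_i$ be the number of blocks of level $i$ that ever become critical. Each of them undergoes at least two changes of degree first. There are at most $m$ changes at level 1, so $C_1\le m/2$. Each change at level $i>1$ is made by a redistribution, which destroys a critical block of level $i-1$. So, $C_i\le C_{i-1}/2$. ∎

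**Lemma 4.** *Property L4 holds.*

*Proof.* Regard the hanging subtrees as leaves $x_1,\dots,x_q$, and let $\mu(x)$ be the greater of the depths of $x$ in $S$ and $T$. Write $(A,B)$ for the tree with subtrees $A$ and $B$. If one of them is empty, this denotes the other.

Let $T_r$ be the restriction of $T$ to $x_1,\dots,x_r$, and let $S_r$ be the restriction of $S$ to $x_{r+1},\dots,x_q$. Here, restriction deletes the other leaves and contracts nodes left with one child, so it does not increase depths. Let $U_r=(T_r,S_r)$. Then $U_0=S$ and $U_q=T$. Every leaf $x$ of $U_r$, or of $W_r=(T_{r-1},S_r)$, has depth at most $\mu(x)+1$.

We can *attach* $x_r$ to $W_r$ in two ways: by replacing a subtree $A$ on the left spine of $S_r$ by $(x_r,A)$, or by replacing a subtree $A$ on the right spine of $T_{r-1}$ by $(A,x_r)$. The tree $U_{r-1}$ is an attachment of the first kind, or is $(T_{r-1},x_r)$ if $r=q$. The tree $U_r$ is an attachment of the second kind, or is $(x_r,S_r)$ if $r=1$. Consider the rotations
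$$((x_r,A),B)\to(x_r,(A,B)),\qquad (A,(x_r,B))\to((A,x_r),B),\qquad ((A,B),x_r)\to(A,(B,x_r)).$$
They respectively move the point of attachment up the first spine, across to the second, and down the second. So, at most $q$ rotations lead from $U_{r-1}$ to $U_r$.

Each intermediate tree is $W_r$ with one attachment, so each leaf $x\ne x_r$ has depth at most $\mu(x)+2$. The leaf $x_r$ first rises and then descends, so its depth never exceeds $\mu(x_r)+1$. ∎

## C Non-blocking Layered Trees

Sections C.1–C.3 prove Theorem 1, and Section C.4 proves Theorem 2.

### C.1 Correctness

We define the *logical tree* of a configuration as follows. For each walk in phase 1, restore the labels that its trail and loose nodes had before the walk entered them. For each walk past phase 1, give its trail and loose nodes the shape and labels that the walk will leave behind. Thus, a rebalancing takes effect in the logical tree at the last move of phase 1.

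**Lemma 5.** *The following hold throughout every execution.*

1. *The trail and loose nodes of a walk lie in the region of its gate, and are replaced only by its moves and stalls. Its moves commit in the prescribed order, each at most once.*
2. *The region of an idle gate consists of settled nodes, none of which is removed before the gate.*
3. *The logical tree is a layered tree, and settled labels describe it correctly. It changes only by the transformations of Section 4. Distinct walks have distinct targets.*

*Proof.* We use induction on commits.

First, consider a request made by Advance. While a trail node other than the head is in the tree, the child that it indicates is a trail node of the same walk. By T2, Advance therefore follows nodes of one walk, and $t$ and $h$ were in the tree together. Only the move computed from $h$, or the corresponding stall, can replace $h$, and either one also replaces $t$. By T1, $t$ is still in the tree just before the request commits. So, $h$ is then still the head, and the request performs the correct move or stall.

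A leaf step replaces an idle gate and its region, and a Start move replaces an idle gate. Every other update replaces only nodes in the region of its own busy gate, with one exception. A Down move may remove an idle gate, in which case that gate's region, which is entirely settled, joins the region of the walk. An idle gate is created only by a leaf step, a Finish move, or an Up move in phase 3. In each case, all nodes of its region are then settled. This proves Claims 1 and 2.

For Claim 3, suppose that a leaf step or Start move requested by Round commits. The gate $v$ was in the tree before Locate read the nodes below it, and it remained there until this commit. By Claim 2, the process saw the current nodes of its region. Hence a leaf step, growth or shrinking is applicable. For a redistribution, $P$ lies in the region, so it is not critical. Its child $X$ was critical when the process saw it. A critical block keeps its degree until it is destroyed, and destroying $X$ requires replacing $P$. So, the redistribution is applicable too.

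From the Start move until the end of phase 1, the top block of $S$ stays in the region of the walk. No other transformation can replace it, so the rebalancing remains applicable, and no other walk can have the same target. Every other block of $S$ stays in this region once the head has entered it. Thus, the log describes $S$ correctly when the rebalancing takes effect. The blocks on the path from the gate to $S$ stay in the region until the walk finishes, so the labels restored in phase 3 are correct. Claim 3 now follows from L2. ∎

**Lemma 6.** *The tree is always a BST, the range of a node does not change while it is in the tree, and the dictionary is linearizable.*

*Proof.* We prove the first two claims together, by induction. While they hold, T2 implies that every node reached by a search for $k$ has $k$ in its range. Moves and stalls copy nodes or perform rotations, so they preserve the BST property and the ranges of all surviving nodes. A leaf step replaces an entire subtree, whose range contains $k$, by a BST whose keys lie in that range. Both claims are therefore preserved.

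Only leaf steps change the contents of the dictionary. We linearize an operation that performs a leaf step at its commit. By Lemma 5.2, the leaf that the operation saw is still in the tree just before the commit, so its response is correct.

By T2, the leaf reached by a Get, or by a Delete that returns $\bot$, was in the tree at some time during the operation. We linearize the operation at that time, when no other leaf could hold $k$. The same applies to a Successor that uses only its first leaf $x$.

If Successor returns the key of its second leaf $y$, we linearize it at a time during the second search when $y$ was in the tree. The final test shows that $x$ was also in the tree then. The range of $x$ is $[lo,hi)$ and the range of $y$ contains $hi$, so $y$ was the next leaf. Predecessor is symmetric. ∎

### C.2 Bounding the height

Consider a walk of class $j$. Let $H$ and $H'$ be the nominal heights of its gate before it starts and after it finishes. By L2, $|H-H'|\le1$, and $H=H'$ unless the gate is the root. For a busy gate other than the root, we write $\nu$ for this common value.

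Call a node $y$ *terminal* for the walk if it is a child of one of the walk's trail or loose nodes, but is not itself one of them. A terminal node is either a settled non-gate of class at most $j$, or a gate of class less than $j$. Its depth $\delta(y)$ below the walk's gate satisfies
$$\delta(y)+\nu(y)\ \le\ \max\{H,H'\}+2\ \le\ H+3.\tag{2}$$
Indeed, the left side is at most $H$ in phase 1 and at most $H'$ in phase 3. In phase 2, the inequality follows from L4.

For the analysis, we give each node a fixed *rank* when it is created.

| Node | Rank |
|---|---|
| Settled non-gate $v$ of class $j$ | $\nu(v)+3j$ |
| Idle gate $v$ of class $j$ | $\nu(v)+3j+3$ |
| Trail node of class $j$, at depth $\delta$ below its gate | $H+3j+3-\delta$ |
| Loose node | 1 plus the greater rank of its children |

**Lemma 7.** *If $w$ is ever a child of $v\ne\mathit{entry}$, then*
$$\mathrm{rank}(w)<\mathrm{rank}(v)\quad\text{and}\quad\mathrm{class}(v)-2\le\mathrm{class}(w)\le\mathrm{class}(v).$$
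*If $w$ is a gate, its class is less than that of $v$. Nodes of class $j$ have rank $\mathrm{poly}(L_j)$.*

*Proof.* Unless it replaces the root, an update replaces the top of its patch by a node of the same rank and class. To see this, note that the two nodes are either gates of the same level, or trail nodes of the same walk at the same depth. It therefore suffices to check each node $v$ when it is created.

If $v$ is settled, its children have smaller nominal height. Each is either a settled non-gate of the same class or a gate of the preceding class. The claims follow.

Otherwise, $v$ belongs to a walk of some class $j$ and level $i>L_{j-1}$. The terminal nodes of this walk have level at least $i-2$, and hence class at least $j-2$. This gives the claims about classes.

The rank inequality holds by definition if $v$ is loose, or if both nodes are on the trail. So, suppose $v$ is on the trail and $w$ is not. Starting from $w$, follow children of greatest rank until a terminal node $y$ is reached. Since $\mathrm{rank}(y)\le\nu(y)+3j$, inequality (2) gives
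$$\mathrm{rank}(w)=\delta(y)-\delta(w)+\mathrm{rank}(y)\le H+3j+3-\delta(w)=\mathrm{rank}(v)-1.$$

Finally, nominal heights in class $j$ are at most $2D_{L_j}$, and $j\le L_j$. This gives the last claim. ∎

**Proof of Theorem 1, parts 1 and 2.** The logical tree has $\ell\le1+\log n$ levels. The class of the root is at most the class of level $\ell+1$, which is $O(\log^* n)$. By L1 and L2, the rank of the root is at most $\lceil\log n+\varepsilon\rceil+O(\log^* n)$. By Lemma 7, this bounds the height. It also bounds the length of any search that starts from this root, regardless of later changes.

It remains to prove the bound with $3c$. Consider a path from the root to a leaf. Outside the subgraphs being rotated by walks in phase 2, each of its edges is an edge of the logical tree, and so decreases $\nu$. By L2 and L4, the part of the path inside one such subgraph is at most three edges longer than the decrease in $\nu$ across it. Hence the height is at most $\lceil\log n+\varepsilon\rceil$ plus three times the number of walks in progress.

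The operation that installs the Start move of a walk of class $j$ next calls Assist$(j)$. While the walk is in progress, its gate has the operation's key in its range. By Lemma 7, this gate is the highest node of class at most $j$ on the search path. By T2, Assist$(j)$ cannot return before the walk finishes. So, at most $c$ walks are in progress. ∎

### C.3 Amortized cost and progress

It suffices to consider finite executions. By Lemma 2, we can extend such an execution until all installed requests are done, without installing any further requests. We assume this has been done.

The *class* of a request is the class of its leaf step or walk. A request removes and creates only nodes whose class is at most its own.

**Lemma 8.** *At most $m\cdot\mathrm{poly}(L_j)\,2^{-L_{j-2}}$ requests of class $j$ are installed. Each has cost $\mathrm{poly}(L_j)$ and has $\mathrm{poly}(L_j)$ events.*

*Proof.* There are at most $m$ leaf steps. For $j\ge1$, the target of a walk of class $j$ has level at least $L_{j-1}$. By Lemma 5.3 and L3, there are at most $2m\,2^{-L_{j-1}}$ such walks. Each has $\mathrm{poly}(L_j)$ moves.

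Now consider a stall of class $j$, which replaces a head $h$. Before installing it, Advance saw that the relevant child of $h$ was not busy. When $h$ was frozen, this child was busy. In between, a Start move of class $j-1$ changed a pointer of $h$. Since $h$ is replaced only once, distinct stalls correspond to distinct Start moves. So, there are at most $2m\,2^{-L_{j-2}}$ stalls of class $j$. The remaining claims follow from Section 5.1. ∎

**Proof of Theorem 1, parts 3 and 4.** Moves and stalls replace at most two nodes, and leaf steps replace $O(b_1^2)$ nodes. By Lemma 7, a request of class $j$ replaces or claims only tree nodes of class at most $j+2$. These have height $\mathrm{poly}(L_{j+2})$.

Let $h_r$ be the greatest height of a tree node that request $r$ replaces or claims. By Lemma 8 and (1), $\sum_r(1+h_r)^a=O(m)$ for every constant $a\geq0$. Both parts follow. ∎

We call an interval of time *$j$-active* if it contains an event of a request of class at least $j-2$.

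**Lemma 9.** *Suppose that, at time $\tau$, $p$ is in the tree and has a child $t$ of class $j$. Then the interval from $\tau$ to the return of any later call Try$(p,t,\cdot)$ is $j$-active.*

*Proof.* If $p$ or $t$ is removed during the interval, the commit that removes it is the required event. So, suppose both remain in the tree. Then $t$ remains a child of $p$, and one of three things happens. Try helps a request that has claimed or frozen $p$ and was not done at time $\tau$; or its CAS fails, because another request claims or freezes $p$; or it installs its own request. In each case, the interval contains an event of a request $r$ that claims or freezes $p$.

If $r$ freezes $p$, its class is at least $j$. If $r$ claims $p\ne\mathit{entry}$, it replaces a child of $p$, so its class is at least $j-2$ by Lemma 7. If $r$ claims *entry*, it either created $t$ or replaces $t$, so its class is at least $j$. ∎

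The *class* of a call Advance$(u,v)$ is the class of $v$. Its *window* begins with the call to Locate, or the read of $w$, that supplied its arguments. It ends when the call returns.

**Lemma 10.** *The window of a completed Advance of class $j$ is $j$-active. A completed round that ends with index $j$ is $j$-active, unless it is the last round of a Delete that returns $\bot$.*

*Proof.* At some time in the window of Advance$(u,v)$, $u$ was in the tree with child $v$. For a call from Assist, this follows from the test in Locate and T2. For a nested call, it follows from the test on the caller's head. By T2, $h$ was in the tree at some time in the window, and the same is true of the edge from $p$ to $t$. If Advance returns early, then $h$ was removed during the window by a request of class $j$. Otherwise, Lemma 9 applies.

Now consider a round that ends with index $j$. If it calls Try or Advance, the claim follows from Lemma 9 or the previous paragraph. The root is always a gate, and gates of class 0 are never busy. So, a round that ends with index 0 either calls Try or is the last round of a Delete that returns $\bot$.

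Suppose, then, that $j\ge1$ and the round calls neither procedure. To derive a contradiction, suppose that it contains no commit of class at least $j-1$. Then the set of nodes of class at least $j-1$ in the tree is fixed throughout the round. Let $(u',v')$ be the result of Locate$(j-1)$. The round continued past index $j-1$, so $u'\ne\mathit{entry}$, and the root has class at least $j$. There are three ways in which the round can end.

**Case 1:** $u=\mathit{entry}$ and $v$ is not a gate of class $j$. This is impossible, since $v$ is the root, and its class is both at most and at least $j$.

**Case 2:** $v$ is busy, but Assist returns at once. This is impossible, since $v$ remains the highest node of class at most $j$ on the search path.

**Case 3:** $v$ is idle, its block is not critical, and Choose finds nothing. By Lemma 5.2, the region of $v$ is settled throughout the round. So, $v'$ is the gate of class $j-1$ directly below this region on the search path, and Locate$(j)$ also reaches it. Since the round continued past $v'$, this gate is idle and its block is critical. Between $v$ and $v'$, the stack therefore shows a non-critical block of class $j$ with a critical child. Hence Choose finds a redistribution, which is a contradiction. ∎

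**Proof of Theorem 1, part 5.** Gets are covered by part 2. By Lemma 8 and (1), the total cost of installed requests is $O(m)$. By T4, Try therefore takes $O(\dot c\,m)$ steps in total, apart from $O(1)$ steps per call.

Next, consider the stacks. By T2, every node pushed by Locate was in the tree at some time during that call. Thus, an operation pops a given node because it was removed at most once, and only if the operation was in progress when the node was removed. There are $O(\dot c\,m)$ such pops. Every other pop in Locate$(j)$ is of a node of class at most $j$. By Lemma 7, there are $\mathrm{poly}(L_j)$ of these per call. We pay for each push together with the matching pop. The nodes left on a stack have decreasing ranks, starting from a node that was the root during the operation. So, there are $O(\log n(op))$ unmatched pushes.

We divide the remaining steps among calls to Advance and rounds. A call to Advance of class $j$ pays for its window, excluding the windows of nested calls. This is $\mathrm{poly}(L_j)$ steps. A round that ends with index $j$ pays for its steps outside these windows. This is $\mathrm{poly}(L_{j+1})$ steps, since a growth may lead it to call Assist$(j+1)$.

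The last round of a Delete that returns $\bot$ pays for $O(1)$ steps. Charge every other completed round, and every completed Advance, to the event given by Lemma 10. The rounds of one operation are disjoint. Its windows of any one class are also disjoint, since nested calls have smaller class. Therefore, an event of class $\kappa$ is charged by each operation in progress for at most one round and at most $\kappa+3$ windows, all with $j\le\kappa+2$. Its total charge is $\dot c\cdot\mathrm{poly}(L_{\kappa+3})$. By Lemma 8 and (1), the sum of all charges is
$$\dot c\,m\sum_{\kappa\ge0}\mathrm{poly}(L_{\kappa+3})\,2^{-L_{\kappa-2}}=O(\dot c\,m).$$

Finally, at most $\dot c$ rounds are incomplete. One that has reached index $j$ pays for $\mathrm{poly}(L_{j+1})$ steps, including those of its incomplete calls to Advance. If $j\ge1$, a tree node of class at least $j$ has existed, so a root block of level $L_{j-1}$ has been critical. By L3, $m\ge2^{L_{j-1}}$. By (1), the round's cost is therefore $O(m)$. ∎

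**Proof of progress.** Suppose that an infinite execution completes only finitely many operations. Then only finitely many operations are invoked. By parts 3 and 5, it contains finitely many updates, and its Gets, Inserts and Deletes take finitely many steps. A Successor or Predecessor starts again only if a leaf is removed during its current attempt, so these queries also take finitely many steps. This is a contradiction. Together with Lemma 6, this completes the proof of Theorem 1. ∎

### C.4 The atomic variant

**Proof of Theorem 2.** The argument for Start moves in Lemma 5 shows that each rebalancing is applicable when it commits. So, the tree itself is always layered, and L1 bounds its height. A rebalancing preserves the sequence of routing keys, so the proof of Lemma 6 still applies.

By L2, every update below the root replaces the top of its patch by a node of the same nominal height. Thus, $\nu$ decreases along every pointer that a search can read. Together with L1, this gives the bound for Get.

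A transformation of level $i$ has size and cost $O(b_i^2)=O(i^4)$, and $i=O(\log n)$. By L3, there are $O(m2^{-i})$ such transformations, so their total size is $O(m)$. Hence the bounds of Lemma 8 hold with $L_j=j+1$. Lemmas 7, 9 and 10 hold as before, with the cases involving walks omitted. Since (1) holds, the proofs of parts 4 and 5 and of progress apply unchanged. ∎
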